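# How well can a ratcheting control aim: Logarithmic concentration and the length of the covariance curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strongly a non-decreasing (ratcheting) control can concentrate the terminal state of a diffusion in $\mathbb R^N$. The coefficients are bounded, uniformly elliptic, Lipschitz in the state, and $\kappa$-Hölder in time and in the control. Let $\ell$ be a one-sided length of the curve of covariance matrices $c\mapsto\sigma\sigma^\top(T,y,c)$. If $\ell<\infty$, the largest probability of ending within $\varepsilon$ of $y$ is $\varepsilon^N(\log\frac1\varepsilon)^{\ell+o(1)}$. For $\kappa<1$ the length may be infinite, but the gain over $\varepsilon^N$ is at most $\exp(K(\log\frac1\varepsilon)^{1-\kappa})$, and this order is attained. For $\kappa=1$ the terminal state has a density in every $L^p$, $p<\infty$. We find the growth exponent in $p$ of its largest local norm when the covariance is continuously differentiable in the control. For driftless dynamics whose covariance is a strictly increasing scalar function of the control alone, we obtain the exact asymptotics of the optimal probability and an explicit asymptotically optimal control.

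## 1 Introduction

A ratcheting constraint allows a decision maker to raise a control but never to lower it. Control problems of this kind go back to Barron and Jensen (1980) and Barron (1985). They were used for consumption by Dybvig (1995), and for dividends by Albrecher, Azcue and Muler (2020, 2022) and Guan and Xu (2024, 2026). In the dividend models the control acts on the drift. Guo and Xu (2024) formulated a general finite-horizon problem in $\mathbb R^N$, in which the control also enters the diffusion matrix, with only Hölder dependence. They studied its Hamilton-Jacobi-Bellman (HJB) equation, a variational inequality, in the viscosity sense.

Once the ratchet acts on nondegenerate noise, a new question appears: does this variational inequality smooth its terminal data as the heat equation does? Under a constant control, the value is bounded by the $L^1$ norm of the terminal cost. Equivalently, a ball of radius $\varepsilon$ is hit with probability $O(\varepsilon^N)$. If the volatility may move freely in both directions, this fails by a power. For driftless dynamics with at least two uniformly elliptic covariance matrices available, the optimal probability has order $\varepsilon^\beta$ with $\beta<N$. See Barenblatt and Sivashinskii (1969), McNamara (1985) and Armstrong and Trokhimtchouk (2010), and, in discrete time, Gurel-Gurevich, Peres and Zeitouni (2014) and Armstrong and Zeitouni (2016). These are the closest earlier results. A freely varying volatility can even produce a singular law (Fabes and Kenig, 1981). The density criteria of Fournier and Printems (2010) and Bally and Caramellino (2017) use a modulus of continuity of the diffusion coefficient, which a ratcheting control need not have. We know of no earlier treatment of the question under a ratcheting constraint.

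We answer it for bounded, uniformly elliptic coefficients that are Lipschitz in the state and $\kappa$-Hölder in the other arguments. The answer is governed by a number $\ell$, which adds up the largest logarithmic expansions of the covariance matrix as the control runs through its range.

- If $\ell<\infty$, the ratchet improves on $\varepsilon^N$ by the factor $(\log\frac1\varepsilon)^{\ell+o(1)}$. The heat kernel bound survives exactly when raising the control never increases the variance in any direction at the target (Theorem 4.1).
- If $\kappa<1$, the largest possible improvement is a stretched exponential in $\log\frac1\varepsilon$, with exponent $1-\kappa$ (Theorem 4.1).
- Under a locally uniform version of the condition $\ell<\infty$, the terminal law has a density whose $L^p$ norm grows at most polynomially in $p$. The exponent is identified when the terminal covariance is $C^1$ in the control or independent of the state (Theorem 4.2).
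- For driftless dynamics with a strictly increasing scalar covariance depending on the control alone, we find the exact constant. It is attained by raising the variance on a boundary of iterated-logarithm type (Theorem 4.3).

Technically, the difficulty is that the problem has no self-similar solution to compare with. The controller has about $L=\log\varepsilon^{-2}$ time scales and a finite supply of expansion to spend on them. It pays to wait for the rare scales on which the state is about $\sqrt{2\log L}$ standard deviations from the target. There, each unit of expansion multiplies the probability of success by about $L$. Our upper bounds use a Gaussian corrected by a small heavy tail. Related corrections appear in Armstrong and Trokhimtchouk (2010) and Armstrong and Zeitouni (2016). To pass from balls to arbitrary terminal costs we use the iteration of Rubio de Francia (1984).

Section 2 sets up the problem. Section 3 collects properties of the length and constructs the barrier. Section 4 states and proves the main results.

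## 2 Problem Formulation

Let $W$ be an $m$-dimensional Brownian motion. Fix $T>0$, $x_0\in\mathbb R^N$ and $c_0<\bar c$. An admissible control is an adapted, right-continuous, non-decreasing process $u:[0,T]\to[c_0,\bar c]$. The state follows
$$
dX(s)=b(s,X(s),u(s))\,ds+\sigma(s,X(s),u(s))\,dW(s),\qquad X(0)=x_0 .
$$
We take the running cost to be zero, so that the value is
$$
V(0,x_0,c_0)=\inf_u\mathbb E\big[H(X(T))\big].
$$
Write $a=\sigma\sigma^\top$ and $A(z,c)=a(T,z,c)$. The following assumption is in force throughout. It adds boundedness and ellipticity to the regularity used by Guo and Xu (2024).

**Assumption 2.1.** The functions $b$ and $\sigma$ are bounded, and there are $K_0\ge1$ and $\kappa\in(0,1]$ such that:

1. $a$ takes values in the set $\mathcal A$ of symmetric matrices $B$ with $K_0^{-1}I\le B\le K_0I$;
2. for $\phi=b,\sigma$,
$$|\phi(t,x,c)-\phi(t',x',c')|\le K_0\big(|x-x'|+|t-t'|^\kappa+|c-c'|^\kappa\big).$$

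Let $\mathbb B(y,\varepsilon)$ be the open ball. The cost $H=-\mathbf 1_{\mathbb B(y,\varepsilon)}$ gives $V=-P_\varepsilon(y)$, where
$$
P_\varepsilon(y)=\sup_u\mathbb P\big(|X(T)-y|<\varepsilon\big).
$$
For an open set $O$ and $1<p<\infty$, put
$$
D_p(O)=\sup_u\|\rho_u\|_{L^p(O)} .
$$
Here $\rho_u$ is the density of the law of $X(T)$ on $O$, and the norm is infinite if there is no density. By duality, $D_p(O)$ is the best constant in the smoothing estimate $|V(0,x_0,c_0)|\le D_p(O)\|H\|_{p/(p-1)}$ for $H\in C_c(O)$.

For positive definite matrices let
$$
\mathfrak d(B,B')=\min\{\theta\ge0:\ B'\le e^\theta B\}.
$$
This is a one-sided, Funk-type version of the metric of Thompson (1963).

**Definition 2.1.** For $G\subset\mathbb R^N$, the length of the covariance curve on $G$ is
$$
\ell(G)=\sup\ \sum_{i=1}^n\ \sup_{z\in G}\mathfrak d\big(A(z,c_{i-1}),A(z,c_i)\big)\in[0,\infty],
$$
where the outer supremum is over all finite chains $c_0<c_1<\dots<c_n\le\bar c$. We write $\ell(y)=\ell(\{y\})$.

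We use the notation
$$
L=\log\varepsilon^{-2},\qquad \nu=N/2,\qquad \kappa'=\min(\kappa,\tfrac12),\qquad \mathcal L^c=\tfrac12\operatorname{tr}\big(a(s,x,c)D_x^2\big)+b(s,x,c)\cdot D_x,
$$
and $g_B$ is the centred Gaussian density with covariance $B$. The letter $K$ denotes positive constants that may change from line to line. They may depend on the fixed data, but never on $\varepsilon$, $p$ or the control.

## 3 Basic Properties of the Length and the Barrier

The function $\mathfrak d$ satisfies the triangle inequality, so refining a chain cannot decrease the sum in Definition 2.1.

**Lemma 3.1.**

1. $\ell(y)=0$ if and only if $A(y,\cdot)$ is non-increasing in the matrix order.
2. If $\kappa=1$, then $\ell(\mathbb R^N)<\infty$.
3. Suppose $\partial_cA$ exists and is continuous on $\mathbb R^N\times[c_0,\bar c]$. Let $\lambda(z,c)$ be the positive part of the largest eigenvalue of $A^{-1}\partial_cA$. Then, for bounded $G$,
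$$
\ell(y)=\int_{c_0}^{\bar c}\lambda(y,c)\,dc,\qquad \ell(G)\le\int_{c_0}^{\bar c}\sup_{z\in G}\lambda(z,c)\,dc .
$$

*Proof.* Part 1 is the definition. Part 2 follows from $\mathfrak d(B,B')\le K|B-B'|$ on $\mathcal A$. For part 3, the inequality $\partial_cA\le\lambda A$ and Gronwall's lemma give $\mathfrak d(A(z,c),A(z,c'))\le\int_c^{c'}\lambda(z,\cdot)$, hence both upper bounds. Equality at a point follows from $\mathfrak d(A(y,c),A(y,c+h))=h\lambda(y,c)+o(h)$, uniformly in $c$ as $h\downarrow0$. ∎

For $N=1$, $\ell(y)$ is the upward variation of $\log A(y,\cdot)$. In higher dimensions, rotation alone creates length. If $A(z,c)$ is $\operatorname{diag}(1,4)$ rotated by the angle $c$, then $\ell=\frac32(\bar c-c_0)$.

A *step control* is an admissible control that changes only at finitely many deterministic times before $T$. We count the move from $c_0$ to $u(0)$ as one of its jumps.

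**Lemma 3.2.** If $h\ge0$ is lower semicontinuous, the supremum of $\mathbb E[h(X(T))]$ is unchanged when restricted to step controls.

*Proof.* Given $u$, let $u_n(s)=u(jT/n)$ on $[jT/n,(j+1)T/n)$, and $u_n(T)=u_n(T-)$. Monotonicity gives $\int_0^T|u-u_n|\,ds\le(\bar c-c_0)T/n$. By Assumption 2.1 and Gronwall's lemma, the terminal states converge in $L^2$. Apply Fatou's lemma along an almost surely convergent subsequence. ∎

We now construct the barrier. Given $z\in\mathbb R^N$, $\tau_*\in[0,1]$ and $B\in\mathcal A$, set
$$
\tau=T+\tau_*-s,\qquad R=\frac{\langle B^{-1}(x-z),x-z\rangle}{2\tau}.
$$
For a smooth function $F$ and constant $B$, differentiation gives
$$
\tau\Big(\partial_s+\tfrac12\operatorname{tr}(BD_x^2)\Big)\big[\tau^{-\nu}F(R)\big]=\tau^{-\nu}\mathcal KF(R),\qquad \mathcal KF=RF''+(R+\nu)F'+\nu F. \tag{3.1}
$$
For $\delta\in[0,1]$ define
$$
\Phi_z(s,x,B)=\tau^{-\nu}\big(e^{-R}+\eta\chi(R)\big),\qquad \chi(R)=(1+R)^{-N},\qquad \eta=\delta+\tau^{\kappa'} .
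$$

**Lemma 3.3.** Let $\gamma>1$. There is $K$, independent of $z,\tau_*,\delta$, with the following property. If $s<T$, $B\in\mathcal A$, $\dot B$ is symmetric and $\omega\ge|A(z,c)-B|+\tau|\dot B|$, then
$$
\tau\big(\partial_s\Phi_z+\mathcal L^c\Phi_z+\partial_B\Phi_z[\dot B]\big)\le K\big(\eta+\eta^{1-\gamma}\omega^\gamma\big)\Phi_z . \tag{3.2}
$$

*Proof.* We have $\mathcal Ke^{-R}=0$. Also $\mathcal K\chi/\chi\to-\nu\le-\frac12$ as $R\to\infty$, so $\mathcal K\chi\le Ke^{-R}-\chi/4$. The term containing $\partial_s\eta$ is negative and can be dropped.

Put $\theta=\omega+\tau^{\kappa'}$. Since $|x-z|\le K\sqrt{\tau R}$,
$$
|a(s,x,c)-B|\le K\theta(1+R)^{1/2}.
$$
For a profile $F$, consider the terms that come from $a-B$, from $b$ and from $\dot B$. After multiplication by $\tau^{\nu+1}$, they are together at most
$$
K\theta\big[(1+R)|F'|+(1+R)^{3/2}|F''|\big].
$$
Hence $\tau^\nu$ times the left side of (3.2) is at most
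$$
K\eta e^{-R}-\tfrac14\eta\chi+K\theta(1+R)^2e^{-R}+K\theta\eta\chi .
$$
The function $e^R\chi(R)$ dominates every power of $1+R$, up to a constant. Young's inequality therefore bounds the third term by $\frac14\eta\chi+K\eta^{1-\gamma}\theta^\gamma e^{-R}$. Finally, $\theta\le\eta+\eta^{1-\gamma}\theta^\gamma$, and $\eta^{1-\gamma}\theta^\gamma\le K(\eta+\eta^{1-\gamma}\omega^\gamma)$ because $\tau^{\kappa'}\le\eta$. ∎

We also need the classical parametrix estimate; see Friedman (1964, Chapters 1 and 2) and Friedman (1975, Chapter 6).

**Lemma 3.4.** Under a constant control $c$, the state has a continuous, strictly positive transition density $\mathsf p^c(s,x;t,z)$, $s<t$. For some $\theta_0>0$,
$$
\big|\mathsf p^c(s,x;t,z)-g_{(t-s)a(t,z,c)}(z-x)\big|\le K(t-s)^{\theta_0-\nu}.
$$

## 4 HJB Equation and Concentration of the Terminal State

### 4.1 HJB Equation and Main Results

With zero running cost, the HJB equation of Guo and Xu (2024) is
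$$
\max\{-v_t-\mathcal L^cv,\ -v_c\}=0,\qquad v(T,x,c)=H(x).
$$
Our barriers follow its two branches: we estimate their drift while the control is constant, and their change when it is raised. We work directly with Itô's formula and do not use the viscosity characterization.

**Theorem 4.1 (Small targets).** Suppose Assumption 2.1 holds and let $y\in\mathbb R^N$. Then
$$
\lim_{\varepsilon\to0}\frac{\log\big(\varepsilon^{-N}P_\varepsilon(y)\big)}{\log L}=\ell(y)\in[0,\infty].
$$
The ratio $\varepsilon^{-N}P_\varepsilon(y)$ stays bounded if and only if $A(y,\cdot)$ is non-increasing.

If $\kappa<1$, then $P_\varepsilon(y)\le\varepsilon^N\exp(KL^{1-\kappa})$ for small $\varepsilon$. For each $\kappa\in(0,1)$ there is a one-dimensional model satisfying Assumption 2.1 in which $P_\varepsilon(0)\ge\varepsilon\exp(L^{1-\kappa}/K)$ for small $\varepsilon$.

**Theorem 4.2 (Densities).** Suppose Assumption 2.1 holds and let $O$ be a nonempty open set.

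1. Let $r_0>0$ and $G=\{z:\operatorname{dist}(z,O)<r_0\}$. If $\ell(G)<\infty$, then
$$
D_p(O)\le K\big(p(\log p)^{N/2}\big)^{\ell(G)},\qquad p\ge3 .
$$
In particular, if $\kappa=1$, then under every admissible control $X(T)$ has a density in every $L^p(\mathbb R^N)$, $1\le p<\infty$.
2. Suppose either that $A(z,c)$ does not depend on $z$, or that $O$ is bounded and $\partial_cA$ exists and is continuous. Then
$$
\lim_{p\to\infty}\frac{\log D_p(O)}{\log p}=\sup_{y\in O}\ell(y).
$$

**Theorem 4.3 (Exact asymptotics).** Suppose Assumption 2.1 holds with $m=N$, $b=0$ and $\sigma=\sqrt{\alpha(c)}\,I$, where $\alpha$ is strictly increasing. Put $\alpha_0=\alpha(c_0)$, $\bar\alpha=\alpha(\bar c)$ and $\ell=\log(\bar\alpha/\alpha_0)$. Then, as $\varepsilon\to0$,
$$
P_\varepsilon(y)\sim|\mathbb B(y,\varepsilon)|\ g_{T\alpha_0I}(y-x_0)\left(\frac{L(\log L)^{N/2-1}}{e^{N/2}\,\Gamma(N/2)\,\ell}\right)^{\ell}. \tag{4.1}
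$$
Let $r$ be the largest solution of $Lr^{\nu-1}e^{-r}=\ell\,\Gamma(\nu)$, and put $r'=r-r^{-1/3}$ and $t_*=T-L\varepsilon^2$. The control $u^*$ defined by
$$
\alpha(u^*(s))=\bar\alpha\wedge\Big(\alpha_0\vee\max_{t\le s\wedge t_*}\frac{|X(t)-y|^2}{2r'(T-t)}\Big) \tag{4.2}
$$
hits $\mathbb B(y,\varepsilon)$ with probability $(1-o(1))P_\varepsilon(y)$.

By scaling, (4.1) also gives the long-time behaviour in that model. Starting from its centre, a unit ball is hit at time $T\to\infty$ with optimal probability of order $T^{-N/2}(\log T)^\ell(\log\log T)^{(N/2-1)\ell}$. We do not determine the exact constant for more general coefficients.

Theorem 4.1 follows from Lemma 3.1 and Theorems 4.4–4.6, proved in Sections 4.2 and 4.3. Theorems 4.2 and 4.3 are proved in Sections 4.4 and 4.5.

### 4.2 Upper Bound for Small Targets

**Theorem 4.4 (Upper bound).** For small $\varepsilon$:

1. if $\ell(y)<\infty$, then $P_\varepsilon(y)\le K\varepsilon^N\big(L(\log L)^N\big)^{\ell(y)}$;
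2. if $\kappa<1$, then $P_\varepsilon(y)\le\varepsilon^N\exp(KL^{1-\kappa})$.

*Proof.* By Lemma 3.2, let $u$ be a step control. Use the barrier with $z=y$ and $\tau_*=\varepsilon^2$. Uniformly in $B\in\mathcal A$,
$$
\Phi_y(0,x_0,B)\le K,\qquad \Phi_y(T,x,B)\ge K^{-1}\varepsilon^{-N}\mathbf 1_{\{|x-y|<\varepsilon\}}. \tag{4.3}
$$

*Part 1.* Take $\delta=1/L$ and $\mu=\log L+N\log\log L$. We claim that $F=e^{-R}+\eta\chi$ satisfies
$$
0\le-RF'(R)\le\mu F(R). \tag{4.4}
$$
Since $-RF'\le Re^{-R}+N\eta\chi$, it suffices to show $(R-\mu)e^{-R}\le(\mu-N)\delta\chi(R)$. For large $L$ this is clear when $R\le\mu$. For $R=\mu+v$ with $v\ge0$,
$$
\frac{(R-\mu)e^{-R}}{\chi(R)}\le e^{-\mu}(1+\mu)^N\,v(1+v)^Ne^{-v}\le\frac KL\le(\mu-N)\delta .
$$
This proves (4.4).

If $\theta=\mathfrak d(B,B')$, then $(B')^{-1}\ge e^{-\theta}B^{-1}$. By (4.4), $F$ is decreasing and $F(e^{-\theta}R)\le e^{\mu\theta}F(R)$. Therefore
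$$
\Phi_y(s,x,B')\le e^{\mu\mathfrak d(B,B')}\Phi_y(s,x,B).
$$
Let $B(s)=A(y,u(s))$, and let $\Lambda(s)\le\ell(y)$ be the sum of the $\mathfrak d$-sizes of its jumps up to time $s$. Between jumps, Lemma 3.3 applies with $\omega=0$. Hence
$$
\Phi_y(s,X(s),B(s))\exp\Big(-\mu\Lambda(s)-K\int_0^s\frac\eta\tau\,dt\Big)
$$
is a nonnegative supermartingale, with initial value at most $\Phi_y(0,x_0,A(y,c_0))$. Since $\int_0^T\eta\tau^{-1}dt\le\delta L+K\le K$, (4.3) gives $P_\varepsilon(y)\le K\varepsilon^Ne^{\mu\ell(y)}$.

*Part 2.* Take $\delta=L^{-\kappa}$ and $\gamma=1/\kappa$. Use the time variable $v=\log((T+\varepsilon^2)/\tau)$, which ranges over $[0,S]$ with $S\le L+K$. Let $\tilde u(v)$ be the control in this variable, extended by $c_0$ to $v<0$. Set
$$
B=\int_{v-1}^vA(y,\tilde u(v'))\,dv'\in\mathcal A .
$$
This process is adapted and Lipschitz in time, and $\tau\,dB/ds=A(y,\tilde u(v))-A(y,\tilde u(v-1))$. By monotonicity of $\tilde u$, Lemma 3.3 applies with $\omega=K(\tilde u(v)-\tilde u(v-1))^\kappa$. Moreover,
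$$
\int_0^S\omega^\gamma\,dv=K\int_0^S\big(\tilde u(v)-\tilde u(v-1)\big)\,dv\le K(\bar c-c_0).
$$
Thus, on every path,
$$
\int_0^S\big(\eta+\eta^{1-\gamma}\omega^\gamma\big)\,dv\le K\big(1+\delta L+\delta^{1-1/\kappa}\big)\le KL^{1-\kappa}.
$$
Itô's formula, (3.2) and (4.3) complete the proof. ∎

### 4.3 Lower Bound for Small Targets

**Theorem 4.5 (Lower bound).** We have $\displaystyle\liminf_{\varepsilon\to0}\frac{\log(\varepsilon^{-N}P_\varepsilon(y))}{\log L}\ge\ell(y)$.

*Proof.* Translate so that $y=0$. Fix a chain $c_0<\dots<c_n$. Write $A_i=A(0,c_i)$, $g_i=g_{A_i}$ and $d_i=\mathfrak d(A_{i-1},A_i)$, and let $\gamma_i$ be the measure with density $g_i$. We prove
$$
P_\varepsilon(0)\ge\varepsilon^NL^{\sum_i(1-e^{-d_i})-o(1)}. \tag{4.5}
$$
This suffices. Indeed, refining the chain does not decrease $\sum d_i$ and, by uniform continuity, makes $\max d_i$ arbitrarily small.

*Step 1: observation times.* Choose $\Lambda_1$ so large that the ball $\mathcal D=\{|z|^2\le\Lambda_1\log L\}$ satisfies $\gamma_i(\mathcal D^c)\le L^{-2}$ for all $i$ and large $L$. On $\mathcal D$ we have $g_i\ge L^{-K}$. For a constant $\Lambda_2\ge1$ to be chosen, put
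$$
k+1=\Big\lfloor\frac L{\Lambda_2\log L}\Big\rfloor,\qquad \Theta=e^{L/(k+1)}\ge L^{\Lambda_2},\qquad \tau_j=\Theta^{-j}.
$$
Let $t_j=T-\tau_j$ for $1\le j\le k$, let $t_{k+1}=T$, and set $Z_j=X(t_j)/\sqrt{\tau_j}$. Since $\tau_{k+1}=\varepsilon^2$, the target is $\{|Z_{k+1}|<1\}$.

Suppose the control equals $c_i$ on $[t_j,t_{j+1})$. Then $t_{j+1}-t_j=h\tau_j$ with $h\in\{1-\Theta^{-1},1\}$. By Lemma 3.4, the density of $Z_{j+1}$ at $z'$, given $Z_j=z$, is
$$
\Theta^{-\nu}\Big[g_{ha'}\big(z-\Theta^{-1/2}z'\big)+O(\Theta^{-\theta_0})\Big],\qquad a'=a\big(t_{j+1},\sqrt{\tau_{j+1}}\,z',c_i\big).
$$
For $z'\in\mathcal D$ we have $|ha'-A_i|\le K\Theta^{-\kappa'}\log L$. The Gaussian density is uniformly Lipschitz in its argument and in its covariance, over uniformly elliptic covariances. So the bracket equals $g_i(z)+O(\Theta^{-\min(\theta_0,\kappa')}\log L)$. For $\Lambda_2$ large, the transition density is therefore at least
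$$
(1-1/L)\,\Theta^{-\nu}g_i(z),\qquad z,z'\in\mathcal D. \tag{4.6}
$$
If the control equals $c_0$ before $t_1$, the density of $Z_1$ is at least $\Theta^{-\nu}/K$ on $\mathcal D$. This follows from the continuity and positivity of $\mathsf p^{c_0}$.

*Step 2: raising regions.* For $1\le i\le n$ there is a set $S_i$ with
$$
\gamma_{i-1}(S_i)\le1/L,\qquad \gamma_i(S_i\cap\mathcal D)\ge L^{-e^{-d_i}-o(1)}. \tag{4.7}
$$
If $d_i>0$, choose $\xi$ with $\langle A_{i-1}\xi,\xi\rangle=1$ and $\langle A_i\xi,\xi\rangle=e^{d_i}$, and take $S_i=\{z:\langle\xi,z\rangle\ge\sqrt{2\log L}\}$. Then (4.7) follows from the usual Gaussian tail bounds. If $d_i=0$, take the centred ball of $\gamma_{i-1}$-measure $1/L$.

*Step 3: the control.* Start at $c_0$. At each time $t_j$, $j\le k$, if the current level is $c_{i-1}$ with $i\le n$ and $Z_j\in S_i$, raise it to $c_i$. Otherwise keep it.

Fix $1\le j_1<\dots<j_n\le k$. Consider the event that $Z_1,\dots,Z_k\in\mathcal D$, that raises occur exactly at $t_{j_1},\dots,t_{j_n}$, and that $|Z_{k+1}|<1$. The lower bound (4.6) does not involve $z'$, so the resulting integral factorizes. The index $j_i$ contributes $\gamma_i(S_i\cap\mathcal D)$. Every other index $j\le k$ contributes at least $1-2/L$, by (4.7). Since $k\le L$ and $\Theta^{-\nu(k+1)}=\varepsilon^N$, the event has probability at least
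$$
K^{-1}\varepsilon^N\prod_{i=1}^n\gamma_i(S_i\cap\mathcal D).
$$
There are $\binom kn=L^{n-o(1)}$ such events, and they are disjoint. Summing and using (4.7) gives (4.5). ∎

*Remark.* If $\ell(y)>0$, a single control already rules out a bounded density near $y$. Fix a chain with $\sum d_i>0$. Run $c_0$ until $T/2$, and choose disjoint events $E_j\subset\{|X(T/2)|\le1\}$, determined by $X(T/2)$, with $\mathbb P(E_j)\ge1/(Kj^2)$. On $E_j$, for large $j$, use the control above with $L=2^j$. The estimate (4.5) holds uniformly from the starting points $(T/2,x)$, $|x|\le1$. Hence $\varepsilon^{-N}\mathbb P(|X(T)-y|<\varepsilon)\to\infty$ along the corresponding radii.

For the Hölder example, fix $\kappa\in(0,1)$ and a $\kappa$-Hölder function $\alpha:[0,1]\to[1,2]$ whose oscillation on every interval $J$ is at least $|J|^\kappa/K$. A rescaled Weierstrass function with a large frequency ratio has these properties (Falconer, 1990, Example 11.3).

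**Theorem 4.6 (Hölder example).** Let $N=m=T=1$, $x_0=0$, $[c_0,\bar c]=[0,1]$, $b=0$ and $\sigma=\sqrt{\alpha(c)}$. Then $P_\varepsilon(0)\ge\varepsilon\exp(L^{1-\kappa}/K)$ for small $\varepsilon$.

*Proof.* Let $n=\lfloor L/\log2\rfloor$. Put $\tau_j=2^{-j}$ and $t_j=1-\tau_j$ for $0\le j\le n$, put $t_{n+1}=1$, and let $\Delta_j=t_{j+1}-t_j$. By the oscillation bound and the intermediate value theorem, each interval $[\frac j{n+1},\frac{j+1}{n+1}]$ contains points $c_j^\pm$ with
$$
\alpha(c_j^+)=(1+\beta)\alpha_j,\qquad \alpha_j:=\alpha(c_j^-),\qquad \beta=n^{-\kappa}/K\le1 .
$$
On $[t_j,t_{j+1})$ use $c_j^+$ if $1\le j\le n-1$ and the event $E_j=\{|X(t_j)|\ge7\sqrt{\tau_j}\}$ occurs. Otherwise use $c_j^-$. This control is non-decreasing.

Let $\mathbb P^0$ be the law under which the increments $\xi_j=X(t_{j+1})-X(t_j)$ are independent centred Gaussians with variances $\alpha_j\Delta_j$. The controlled increments have density $e^Y$ with respect to $\mathbb P^0$, where
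$$
Y=\sum_{j=1}^{n-1}\mathbf 1_{E_j}\Big(\frac{\beta}{2(1+\beta)}\frac{\xi_j^2}{\alpha_j\Delta_j}-\frac12\log(1+\beta)\Big).
$$
Condition $\mathbb P^0$ on $X(1)=z$, where $|z|<\varepsilon\le\sqrt{\tau_j}$. Put $v_j=\sum_{i\ge j}\alpha_i\Delta_i\in[\tau_j,2\tau_j]$. Given the past, $\xi_j$ has mean $(z-X(t_j))\alpha_j\Delta_j/v_j$. On $E_j$, the conditional mean of $\xi_j^2/(\alpha_j\Delta_j)$ is therefore at least
$$
\frac{36\tau_j\cdot\tau_j/2}{4\tau_j^2}=\frac92 ,
$$
and the bracket in $Y$ has conditional mean at least $\beta/2$.

Under the same conditioning, $X(t_j)$ is Gaussian with variance $v_j(v_0-v_j)/v_0\ge\tau_j/4$. So $E_j$ has probability at least $1/K$, and $\mathbb E^0[Y\mid X(1)=z]\ge n\beta/K$. Jensen's inequality gives
$$
\mathbb P(|X(1)|<\varepsilon)=\int_{-\varepsilon}^\varepsilon g_{v_0}(z)\,\mathbb E^0[e^Y\mid X(1)=z]\,dz\ge K^{-1}\varepsilon\exp(n^{1-\kappa}/K).
$$
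This proves the claim. ∎

### 4.4 Density of the Terminal State

Let $p\ge3$ and $q=p/(p-1)$. The centred Hardy-Littlewood maximal operator $\mathsf M$ satisfies $\|\mathsf Mh\|_q\le K_1p\|h\|_q$, where $K_1\ge1$ depends only on $N$ (Stein, 1970, Chapter I). The next lemma is a localized form of Rubio de Francia's construction.

**Lemma 4.7.** Let $O$ and $G$ be as in Theorem 4.2, and let $0\le h\in C_c(O)$. There is a bounded Borel function $w\ge h$, vanishing outside $G$, such that
$$
\|w\|_q\le2\|h\|_q,\qquad \mathsf Mw\le Kp\,\big(w+\|h\|_q\big)\quad\text{everywhere},
$$
with $K$ independent of $h$ and $p$.

*Proof.* Put $G_0=O$ and $G_k=\{z:\operatorname{dist}(z,O)<r_0(1-2^{-k})\}$ for $k\ge1$. Define $h_0=h$ and $h_{k+1}=\mathbf 1_{G_{k+1}}\mathsf Mh_k$. Then $\|h_k\|_\infty\le\|h\|_\infty$ and $\|h_k\|_q\le(K_1p)^k\|h\|_q$.

A ball centred outside $G_{k+1}$ that meets $G_k$ has radius at least $r_02^{-k-1}$. By Hölder's inequality,
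$$
\mathsf Mh_k\le h_{k+1}+K2^{kN}(K_1p)^k\|h\|_q .
$$
Take $w=\sum_{k\ge0}(2^{N+1}K_1p)^{-k}h_k$ and use the subadditivity of $\mathsf M$. ∎

*Proof of Theorem 4.2. Part 1.* Take $h$ and $w$ as in Lemma 4.7. Use the barriers with $\delta=\tau_*=0$, and define for $s<T$
$$
\Psi(s,x,c)=\|h\|_q+\int w(z)\,\Phi_z\big(s,x,A(z,c)\big)\,dz .
$$
The kernel and its derivatives are $O(|x-z|^{-2N})$ at infinity, so we may differentiate under the integral. Lemma 3.3 with $\omega=0$ gives
$$
(\partial_s+\mathcal L^c)\Psi\le K\tau^{\kappa'-1}\Psi . \tag{4.8}
$$

We next estimate the effect of a raise from $c$ to $c'$. Put $\theta=\sup_{z\in G}\mathfrak d(A(z,c),A(z,c'))\le2\log K_0$ and $F=e^{-R}+\eta\chi$. For $0\le\vartheta\le\theta$ let
$$
R(z)=e^{-\vartheta}\frac{\langle A(z,c)^{-1}(x-z),x-z\rangle}{2\tau},\qquad I(\vartheta)=\|h\|_q+\tau^{-\nu}\int wF(R)\,dz .
$$
Then $I(0)=\Psi(s,x,c)$. Since $F$ decreases and $w$ vanishes outside $G$, we have $\Psi(s,x,c')\le I(\theta)$. Since $-RF'\le Re^{-R}+N\eta\chi$, for every $r\ge1$,
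$$
I'\le(r+N)I+\tau^{-\nu}\int w\,(R-r)^+e^{-R}\,dz . \tag{4.9}
$$

The function $R(z)$ is comparable to $|x-z|^2/\tau$, with uniform constants. So for $v\ge1$ and $z_0\in\mathbb B(x,\sqrt\tau)$, the set $\{R\le v\}$ lies in $\mathbb B(z_0,K\sqrt{v\tau})$. By Lemma 4.7,
$$
\tau^{-\nu}\int_{\{R\le v\}}w\,dz\le Kv^\nu\,\mathsf Mw(z_0)\le Kpv^\nu\big(w(z_0)+\|h\|_q\big).
$$
Average over $z_0\in\mathbb B(x,\sqrt\tau)$, where $e^{-R}\ge1/K$. This bounds the left side by $Kpv^\nu I$. Splitting into the shells $\{r+j-1<R\le r+j\}$, we see that the last term of (4.9) is at most
$$
KpI\sum_{j\ge1}j(r+j)^\nu e^{-(r+j-1)}\le Kp\,r^\nu e^{-r}I .
$$
Choose $r=\log p+\nu\log\log p$, for which $pr^\nu e^{-r}\le K$. Then $I'\le\mu I$ with $\mu=r+K$, and so
$$
\Psi(s,x,c')\le e^{\mu\theta}\,\Psi(s,x,c). \tag{4.10}
$$

For a step control, the numbers $\theta$ attached to its jumps add up to at most $\ell(G)$. The function $\tau^{\kappa'-1}$ is integrable. As in Theorem 4.4, (4.8) and (4.10) give
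$$
\mathbb E\big[\Psi(s,X(s),u(s))\big]\le Ke^{\mu\ell(G)}\Psi(0,x_0,c_0),\qquad s<T.
$$
By Hölder's inequality, $\Psi(0,x_0,c_0)\le K\|h\|_q$. Also $\Psi(s,x,c)\ge K^{-1}\inf_{\mathbb B(x,\sqrt\tau)}h$, because $w\ge h$. Letting $s\uparrow T$, Fatou's lemma gives
$$
\mathbb E[h(X(T))]\le K\big(p(\log p)^\nu\big)^{\ell(G)}\|h\|_q .
$$
Lemma 3.2 extends this to all admissible controls. Duality now gives the density on $O$ and its bound. For $\kappa=1$, take $O=G=\mathbb R^N$, use Lemma 3.1(2), and interpolate with $L^1$ for $p<3$.

*Part 2.* Let $y\in O$ and $\varepsilon=e^{-p/2}$, so that $L=p$. For large $p$,
$$
P_\varepsilon(y)\le D_p(O)\,|\mathbb B(y,\varepsilon)|^{1-1/p}\le KD_p(O)\,\varepsilon^N .
$$
Theorem 4.5 gives the lower bound on the limit.

If $A$ does not depend on $z$, then $\ell(G)=\ell(y)$, and part 1 gives the upper bound. In the other case, fix $\xi>0$. By Lemma 3.1(3) and uniform continuity, there is $r_0>0$ such that $\ell(\mathbb B(y,2r_0))\le\ell(y)+\xi$ for all $y\in O$. Cover $O$ by finitely many balls $\mathbb B(y,r_0)$ with $y\in O$, apply part 1 to each, and let $\xi\to0$. ∎

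### 4.5 Exact Asymptotics and an Asymptotically Optimal Control

We now work under the hypotheses of Theorem 4.3, with $y=0$. Let
$$
\varphi(R)=\frac{R^{\nu-1}e^{-R}}{\Gamma(\nu)},\qquad \delta=\varphi(r)=\frac\ell L .
$$
Then $r\sim\log L$, and (4.1) is equivalent to
$$
P_\varepsilon(0)\sim|\mathbb B(0,\varepsilon)|\,g_{T\alpha_0I}(x_0)\,e^{(r-\nu)\ell}. \tag{4.11}
$$
Both bounds use the smooth increasing function $U$ defined by $U(0)=0$ and
$$
U'(R)=\frac1{R\varphi(R)}\int_0^R\varphi(v)\,dv=\int_0^1t^{\nu-1}e^{R(1-t)}\,dt .
$$
It satisfies
$$
RU''+(\nu-R)U'=1,\qquad R\varphi(R)U'(R)\uparrow1,\qquad U(R)\le(1+K/R)U'(R)\quad(R\ge1). \tag{4.12}
$$
The first two properties are immediate. For the third, integrate the bound $U'(v)\le(R/v)^\nu e^{v-R}U'(R)$ over $[R/2,R]$, and use $U'(v)\le U'(R/2)$ on $[0,R/2]$.

**Lemma 4.8.** The function $F=e^{-R}(1+\delta U)$ satisfies $\mathcal KF\le\delta F$. There is $\mu=r-1+o(1)$ such that $-RF'\le\mu F$ on $[0,\infty)$.

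*Proof.* By (4.12), $\mathcal KF=\delta e^{-R}\le\delta F$. Next,
$$
-\frac{RF'}F=R-J,\qquad J=\frac Y{1+\delta U}\ge0,\qquad Y=\delta RU' .
$$
It remains to show $J\ge v+1-o(1)$, uniformly over $R=r+v$ with $v\ge-1$. In this range, (4.12) gives
$$
Y=(1+o(1))\,e^v(r/R)^{\nu-1},\qquad \frac1J\le\frac1Y+\frac1R+\frac K{R^2}.
$$
Fix $v_0>0$, depending only on $N$, such that $\frac12e^v(1+v)^{-\nu}\ge2(v+1)(v+2)$ for $v\ge v_0$.

For $-1\le v\le v_0$, we get $J\ge e^v-o(1)\ge v+1-o(1)$.

For $v\ge v_0$ and large $r$, we have $Y\ge2(v+1)(v+2)$ and $R/(r-1)\le v+2$. So each of $1/Y$ and $K/R^2$ is at most half of
$$
\frac{r-1}{(v+1)R}=\frac1{v+1}-\frac1R .
$$
Hence $J\ge v+1$. ∎

*Proof of Theorem 4.3.* For a control $u$, write $\alpha_s=\alpha(u(s))$ and $k(s)=\log(\alpha_s/\alpha(c_0))\in[0,\ell]$.

*Upper bound.* Let $u$ be a step control. Fix $\theta\in(0,1)$, let $|z|\le2\varepsilon$, and put
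$$
\tau_*=\theta\varepsilon^2,\qquad \tau=T+\tau_*-s,\qquad R=\frac{|X(s)-z|^2}{2\alpha_s\tau}.
$$
By (3.1) and Lemma 4.8, $\mathcal S=e^{-\mu k}\tau^{\delta-\nu}F(R)$ is a nonnegative supermartingale, and jumps of the control do not increase it. Since $F\ge e^{-R}$ and $\mu\ge\nu$ for small $\varepsilon$,
$$
g_{\tau_*\alpha_TI}(X(T)-z)\le(2\pi\alpha_0)^{-\nu}e^{(\mu-\nu)\ell}\,\tau_*^{-\delta}\,\mathcal S(T).
$$
As $\varepsilon\to0$, we have $\tau_*^{-\delta}\to e^\ell$ and $F\to e^{-R}$ locally uniformly. Therefore, uniformly in $u$ and $z$,
$$
\mathbb E\big[g_{\tau_*\alpha_TI}(X(T)-z)\big]\le(1+o(1))\,g_{T\alpha_0I}(x_0)\,e^{(r-\nu)\ell}. \tag{4.13}
$$
Given $\xi\in(0,1)$, choose $\theta$ so small that
$$
\int_{|z|<(1+\xi)\varepsilon}g_{\tau_*\alpha I}(x-z)\,dz\ge1-\xi\qquad\text{for }|x|<\varepsilon,\ \alpha\in[\alpha_0,\bar\alpha].
$$
By scaling, this choice does not depend on $\varepsilon$. Integrate (4.13) in $z$, use Lemma 3.2, and let $\varepsilon\to0$ and then $\xi\to0$. This gives the upper bound in (4.11).

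*Lower bound.* The square root of the right side of (4.2) is a bounded Lipschitz functional of the path in the supremum norm. The closed-loop equation therefore has a unique strong solution. The control $u^*$ is continuous and admissible, and $u^*(0)=c_0$ for small $\varepsilon$.

Now put $\tau=T-s$ and $R=|X(s)|^2/(2\alpha_s\tau)$. Let $\zeta$ be the smaller of $t_*$ and the first time at which $k=\ell$. On $[0,\zeta]$ we have $R\le r'$, and $k$ increases only when $R=r'$. Itô's formula gives
$$
g_{\alpha_s\tau I}(X(s))=g_{T\alpha_0I}(x_0)\,\mathcal E(s)\,e^{(r'-\nu)k(s)},\qquad s\le\zeta, \tag{4.14}
$$
where $\mathcal E$ is the stochastic exponential of $-\int\langle X,dW\rangle/(\sqrt{\alpha_s}\,\tau)$. The integrand is bounded up to $\zeta$, so $d\mathbb Q=\mathcal E(\zeta)\,d\mathbb P$ is a probability measure. This is the usual Doob transform to a bridge.

On $\{k(\zeta)=\ell\}$ the variance equals $\bar\alpha$ after $\zeta$, and $T-\zeta\ge L\varepsilon^2$. By Jensen's inequality and the symmetry of the ball, on this event
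$$
\mathbb P\big(|X(T)|<\varepsilon\mid\mathcal F_\zeta\big)\ge|\mathbb B(0,\varepsilon)|\,e^{-1/(2\bar\alpha L)}\,g_{\bar\alpha(T-\zeta)I}(X(\zeta)).
$$
Combining this with (4.14) and $r-r'\to0$,
$$
\mathbb P(|X(T)|<\varepsilon)\ge(1-o(1))\,|\mathbb B(0,\varepsilon)|\,g_{T\alpha_0I}(x_0)\,e^{(r-\nu)\ell}\;\mathbb Q\big(k(\zeta)=\ell\big). \tag{4.15}
$$

It remains to show that the last factor tends to one. Under $\mathbb Q$, up to $\zeta$, the process $R$ has drift $(\nu-R)\tau^{-1}ds-R\,dk$ and quadratic variation $2R\tau^{-1}ds$. By (4.12),
$$
U(R(s))=U(R(0))+\log(T/\tau)+\mathcal M(s)-r'U'(r')\,k(s), \tag{4.16}
$$
where $\mathcal M$ is a square-integrable $\mathbb Q$-martingale with $\mathcal M(0)=0$.

Put $\beta=r^{-1/3}$. For large $r$ we have $\varphi(r')\ge(1+\beta/2)\varphi(r)$, so (4.12) yields
$$
r'U'(r')\,\ell\le\frac L{1+\beta/2},\qquad U(r')\le\frac{KL}r .
$$
Apply Itô's formula to the square of (4.16), and drop the nonnegative term $\int2U\tau^{-1}ds$. This gives
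$$
\mathbb E^{\mathbb Q}\big[\mathcal M(\zeta)^2\big]\le U(r')^2+2U(r')\,r'U'(r')\,\ell\le\frac{KL^2}r .
$$
On $\{k(\zeta)<\ell\}$ we have $\zeta=t_*$, and then $\log(T/\tau)=L-\log L+\log T$. For small $\varepsilon$, (4.16) forces
$$
\mathcal M(\zeta)\le\frac{KL}r-L+\log L-\log T+\frac L{1+\beta/2}\le-\frac{\beta L}4 .
$$
By Chebyshev's inequality, $\mathbb Q(k(\zeta)<\ell)\le K/(r\beta^2)=Kr^{-1/3}\to0$. Together with (4.15), this proves the lower bound in (4.11) and the asymptotic optimality of $u^*$. ∎
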